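\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\!\left({#1}\right)}}
\newcommand{\MI}{\mathbb{I}}
\newtheorem{open}{Open Problem}

\begin{document}

\title{On the Number of Passes Needed for\\Grammar-Based Compression with Read/Write Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many passes over multiple read/write streams are needed to compress a string of length $n$ whose smallest grammar has size $g$. We first show that an algorithm with $m \geq \log n$ bits of memory that makes $p$ passes in total needs $\Omega(n/4^p)$ bits to store some binary string with $g \leq 2^{\mathcal{O}(p)} m^4 \log^9 n$. This holds for any number of streams and any encoding, even if the algorithm is randomized and may fail with constant probability. In particular, $n^{o(1)}$ memory and $o(\log n)$ passes do not suffice to approximate the smallest grammar within a factor of $n^{1-\delta}$, for any constant $\delta > 0$. We then give a randomized algorithm that builds a grammar of size $\Oh{g \log n}$ with two streams, $\Oh{\log^2 n}$ bits of memory and $\Oh{\log g}$ passes. With that much memory, therefore, randomized algorithms need and can make do with $\Theta(\log G)$ passes for the strings with $g \leq G$, whenever $\log^{18} n \leq G \leq n^{1-\delta}$.
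\end{abstract}

\section{Introduction} \label{sec:introduction}

A highly repetitive dataset can be so large that even its compressed form does not fit in memory, and then we would like to compress it using only a few sequential scans of our disks. The read/write streams model of Grohe and Schweikardt~\cite{GS05} describes this situation: an algorithm has a small memory and several tapes, and pays whenever a head changes direction. Gagie~\cite{Gag12} began the study of compression in this model. He proved that, with one stream and polylogarithmic memory and passes, a deterministic algorithm must output $\Omega(n)$ bits for some strings of length $n$ that have grammars of polylogarithmic size. Gagie and Gawrychowski~\cite{GG10} then showed that constant memory and $\Oh{\log n}$ passes over a constant number of streams are enough to build a grammar whose size is polynomial in the minimum. As they observed, the argument for one stream does not extend to several. Logarithmic lower bounds on the passes over several streams are known for sorting~\cite{GS05}, set equality~\cite{GHS06}, and disjointness and frequency moments~\cite{BJR07,BH08}, but we know of none for compressing strings that have very small grammars.

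In this paper we determine, up to a constant factor, how far the number of passes can be reduced when randomization is allowed and the memory is sufficiently small compared with the grammar. The answer is logarithmic in the size of the grammar, which can be much smaller than the string. Throughout, $s$ is a string of length $n$ and $g$ is the size of the smallest context-free grammar generating exactly $s$, where size is the total length of the right-hand sides. Thus $g = \Omega(\log n)$, and the grammar fits in $\Oh{g \log n}$ bits. Logarithms are binary and $[k] = \{1, \ldots, k\}$. In Section~\ref{sec:dependencies} we show that what a machine does with a typical substring depends on little of the rest of the input. In Section~\ref{sec:changes} we prove a lemma about two players who cannot notice that one entry of a table has changed. In Section~\ref{sec:grammars} we apply that lemma at every level of a random grammar and obtain our main result: with $m \geq \log n$ bits of memory and $p$ passes, even a randomized algorithm that may err needs $\Omega(n/4^p)$ bits for some string with $g \leq 2^{\mathcal{O}(p)} m^4 \log^9 n$. It follows that Gagie and Gawrychowski's bound on the passes is optimal in the worst case. Our proof also extends Gagie's one-stream bound to randomized algorithms. Finally, in Section~\ref{sec:recompression} we adapt Je\.z's algorithm~\cite{Jez15} to obtain a randomized $\Oh{\log n}$-approximation that uses two streams, $\Oh{\log^2 n}$ bits of memory and $\Oh{\log g}$ passes. For example, with that much memory and a promise that $g \leq \log^{18} n$, we need $n/\log^{o(1)} n$ bits if we make $o(\log \log n)$ passes, but only polylogarithmically many if we make $\Oh{\log \log n}$.

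\section{Dependencies between passes} \label{sec:dependencies}

A machine has $m \geq \log n$ bits of memory, a write-only output, and some tapes over a constant alphabet, called streams. The first stream initially holds $s$ and the others are blank. We count passes over all the streams together, so $p$ bounds the number of streams plus the total number of head reversals. The machine may toss coins, but must halt and respect these bounds however they fall. We say it \emph{stores $s$ in $\ell$ bits} if its output has length at most $\ell$ and the decoder returns $s$. The decoder is an arbitrary function of $n$, the output and the coin tosses, so the output need not be a grammar.

\begin{theorem}[Gagie, 2012] \label{thm:gagie}
For any deterministic lossless compressor with one stream and polylogarithmic memory and passes, there are binary strings with $g = \log^{\mathcal{O}(1)} n$ on which it outputs $\Omega(n)$ bits.
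\end{theorem}

\noindent Gagie's proof recovers a substring from the states in which the head enters and leaves it, together with the output produced in between. With several streams the substring can be copied and read alongside other parts of the input, so we must follow it as it moves. Tracking such dependencies, and cutting and pasting runs, is the basis of the earlier lower bounds for several streams~\cite{GS05,GHS06,BJR07,BH08}. We need a version whose cost does not depend on the length of the substring and which is compatible with taking smaller substrings.

Fix $n$ and the coin tosses. By keeping the scanned symbols in memory, we can regard each head as sitting between two cells. A run is then a sequence of \emph{steps}, in each of which one head crosses one cell, reading and overwriting it, and the machine computes and perhaps produces output. The \emph{state} consists of the memory, the heads' positions and latest directions, and the numbers of steps, coin tosses and output bits so far. It determines which cell is crossed next and, together with the symbol in that cell, the whole next step. A run takes time $n 2^{\mathcal{O}(p(p+m))}$~\cite[Lemma~3]{GHS06}, so a state fits in $\Oh{p^3 m}$ bits.

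We start a new \emph{phase} whenever a head reverses. There are at most $p$ phases, and in each of them every cell is crossed at most once. We add a phase 0 of $n$ imaginary steps that write $s$ from left to right, and identify these steps with the positions of $s$. Two steps are \emph{linked} if they are consecutive crossings of the same cell. For phases $q < q'$ and a stream, we call the set of links between those phases on that stream a \emph{channel} from $q$ to $q'$, provided it is not empty. A channel is a matching that either preserves or reverses the order of steps.

Suppose $U$ is an interval of steps in a phase at one end of a channel $\gamma$. Let $\gamma(U)$ be the smallest interval, possibly empty, containing the steps that $\gamma$ matches to $U$. This operation preserves inclusion and, since $\gamma$ is monotone, it also preserves disjointness.

Now let $I$ be an interval of positions of $s$. We apply to $I$ every sequence of channels that leads forward in time from phase 0, and let $F(I)$ be the union of the resulting intervals. To each of those intervals we apply every sequence of channels that leads backward in time from its phase, and let $V(I)$ be the union of the results. In both cases we include the empty sequence, so $I \subseteq F(I) \subseteq V(I)$. By construction, $F(I)$ is closed under following links forward and $V(I)$ is closed under following links backward. Let $N(I)$ be the set of positions of $s$ in $V(I)$.

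\begin{lemma} \label{lem:overlap}
Let $K = 4^p$. Each of $F(I)$, $V(I)$ and $N(I)$ is a union of at most $K^2$ intervals. In any fixed run, as $I$ ranges over disjoint intervals, each step lies in at most $K$ of the sets $F(I)$ and each position lies in at most $K^2$ of the sets $N(I)$.
\end{lemma}

\begin{proof}
There are at most $q' - q$ channels from $q$ to $q'$. For $q = 0$ this is because only one stream is involved. Otherwise, consecutive crossings of a cell have opposite directions, so the channel's head must reverse at the start of one of the phases $q+1, \ldots, q'$. Hence at most $\prod_i (q_i - q_{i-1}) \leq 2^p$ sequences of channels visit given phases $q_0 < q_1 < \cdots$, and at most $2^p \cdot 2^p = K$ sequences lead forward, or backward, from a given phase. For each forward sequence, and for each forward sequence followed by a backward one, disjoint intervals have disjoint images. \qed
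\end{proof}

We cut the run into \emph{segments} at the ends of phases and wherever membership in $F(I)$ or $V(I)$ changes. The \emph{signature} of $I$ lists, for each segment, its phase, its first and last step numbers, whether it is in $F(I)$, whether it is in $V(I)$ and, except in phase 0, the states before and after it. By Lemma~\ref{lem:overlap}, a signature fits in $\Oh{K^2 p^3 m}$ bits. The \emph{view} of $I$ is its signature together with the characters of $s$ in $N(I) \setminus I$.

\begin{lemma} \label{lem:view}
Fix an interval $I$ of positions.
\begin{enumerate}
\item[(a)] The view of $I$ and the substring $s[I]$ determine the length of the whole output and, for every interval $I' \subseteq I$, the set $N(I')$ and the output produced during $F(I')$.
\item[(b)] Suppose $I$ has the same view for $s$ and $s'$, and let $s''$ agree with $s$ in $I$ and with $s'$ elsewhere. Then $I$ has that view for $s''$ too, and the run on $s''$ agrees with the run on $s$ in $F(I)$ and with the run on $s'$ elsewhere.
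\end{enumerate}
\end{lemma}

\begin{proof}
Write $F = F(I)$ and $V = V(I)$. If a union of segments is closed under following links backward, then we can replay its steps in order from the signature and the characters of $s$ it contains. This is because we know the state at the start of each segment, and each step reads either a cell that is still blank or a symbol written by a step we have already replayed. Both $V$ and $V \setminus F$ are such unions.

For (a), we replay $V$. Two of its steps are linked exactly when they are consecutive crossings of a cell among the steps of $V$. Since channels preserve inclusion, every link used in constructing $F(I')$ and $V(I')$ has both ends in $V$, so we can construct those sets. The length of the output is part of the final state.

For (b), replaying shows that the runs on $s$ and $s'$ agree in $V \setminus F$. Splice together the segments in $F$ from the first run and the other segments from the second. The states match wherever segments meet. The cells crossed in a segment are determined by the signature, and each is crossed once. Therefore each cell is crossed in the same segments in both runs and in the spliced sequence.

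To see that the spliced sequence is the run on $s''$, we check that every step reads what was last written in its cell. If the cell has not been crossed before, it is blank in all three sequences. Otherwise, suppose the step is in segment $A$ and the previous crossing is in segment $A'$. If both segments are in $F$, or neither is, they come from the same run. It is impossible that only $A'$ is in $F$, because $F$ is closed forward. If only $A$ is in $F$, then $A' \subseteq V \setminus F$, where the two runs agree.

Thus the runs on $s$ and $s''$ agree throughout $V$. Since each cell is crossed in the same segments in both, they have the same links forward from $F$ and backward from $V$. They therefore yield the same sets $F$ and $V$, and the same view. \qed
\end{proof}

\section{Unnoticed changes} \label{sec:changes}

Suppose Bob has $L$ random tables of $M$ entries each, and Alice has one entry from each table, together with its index. We show that if Alice reveals much less than $L$ bits and Bob reveals much less than $LM$, then Alice will not notice when one of her entries is replaced at random, even if she is told which entry to suspect. This is a relative of lopsided set disjointness~\cite{MNSW98,Pat11}, and Assadi, Chen and Khanna~\cite{ACK19} proved a similar statement about locating the common element of two sets. Our proof uses the method of Bar-Yossef et al.~\cite{BJKS04} with the conditioning of Barak et al.~\cite{BBCR13}. We give it in full because views are not transcripts of a protocol, so we can use only the rectangle property.

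Let $B$ be a finite set and $M \geq 2$. Choose functions $Y_1, \ldots, Y_L : [M] \to B$, indices $\alpha_1, \ldots, \alpha_L \in [M]$ and $J \in [L]$ uniformly and independently. Let $X_j = (\alpha_j, Y_j(\alpha_j))$, $X = (X_1, \ldots, X_L)$ and $Y = (Y_1, \ldots, Y_L)$. We obtain $X^*$ from $X$ by replacing the second component of $X_J$ by an independent uniform element of $B$.

\begin{lemma} \label{lem:change}
Suppose a function $\Pi(x,y)$ takes at most $2^b$ values, at most $2^a$ of them for any fixed $y$, and the preimage of each value other than $\bot$ is a rectangle. If $\phi(\pi,x,j)$ is any predicate that is false when $\pi = \bot$, then
\[\Pr[\phi(\Pi(X^*,Y),X^*,J)] \geq \Pr[\phi(\Pi(X,Y),X,J)] - 2\sqrt{\frac{a}{L}} - \sqrt{\frac{b}{L(M-1)}}\,.\]
\end{lemma}

\begin{proof}
Write $\Pi$ for $\Pi(X,Y)$, $\MI$ for mutual information and $\|\cdot\|$ for total variation distance. Let $R_j = (X_{<j}, Y_{>j})$. Since the pairs $(X_j,Y_j)$ are independent, the chain rule gives
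\begin{align*}
\sum_j \MI(X_j;\Pi \mid Y_j,R_j) &\leq \sum_j \MI(X_j;\Pi \mid Y,X_{<j}) = \MI(X;\Pi \mid Y) \leq a\,,\\
\sum_j \MI(Y_j;\Pi \mid X_j,R_j) &\leq \sum_j \MI(Y_j;\Pi \mid X,Y_{>j}) = \MI(Y;\Pi \mid X) \leq b\,.
\end{align*}
Condition on $J = j$ and on a value of $R_j$, and let $a' = \MI(X_j;\Pi \mid Y_j)$ and $b' = \MI(Y_j;\Pi \mid X_j)$ under this conditioning. Their averages are at most $a/L$ and $b/L$. By concavity, it suffices to show that replacing $X$ by $X^*$ lowers the conditional probability of $\phi$ by at most $2\sqrt{a'} + \sqrt{b'/(M-1)}$.

Under the conditioning, $X_{>j}$, $Y_{<j}$ and $(X_j,Y_j)$ are independent. We let Alice sample $X_{>j}$ and Bob sample $Y_{<j}$. For coordinate $j$, we choose distinct $\alpha, \alpha' \in [M]$ and independent $v, v' \in B$ uniformly, and give each player two options.
\begin{itemize}
\item Alice's $j$th entry is $(\alpha',v')$ under option 0 and $(\alpha,v)$ under option 1.
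\item Bob's $j$th table is uniform subject to $\alpha' \mapsto v'$ and $\alpha \mapsto v$ under option 0, and uniform subject only to $\alpha' \mapsto v'$ under option 1.
\end{itemize}
Averaged over $(\alpha,\alpha',v,v')$, options $(1,0)$ give the distribution of $(X,Y)$ and options $(1,1)$ give that of $(X^*,Y)$.

For fixed $(\alpha,\alpha',v,v')$, let $P_{ik}$ be the distribution of $\Pi(x,y)$ under options $(i,k)$. The players' inputs are now independent. Hence $P_{ik}(\pi) = \lambda_i(\pi)\mu_k(\pi)$ for $\pi \neq \bot$, where $\lambda_i(\pi)$ and $\mu_k(\pi)$ are the probabilities that their inputs lie in the two sides of $\pi$'s rectangle. Let $\lambda'(\pi) \leq \lambda_1(\pi)$ be the probability that, under option 1, Alice's input $x$ lies in her side and satisfies $\phi(\pi,x,j)$. With $t^+ = \max(t,0)$ and sums taken over $\pi \neq \bot$, the probability of $\phi$ drops by
\begin{align*}
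\sum \lambda'(\mu_0-\mu_1) \leq \sum \lambda_1(\mu_0-\mu_1)^+
&\leq \sum (\lambda_1-\lambda_0)^+\mu_0 + \sum \lambda_0(\mu_0-\mu_1)^+\\
&\leq \|P_{10}-P_{00}\| + \|P_{00}-P_{01}\|\,.
\end{align*}

For the first term, let $Q_y$ be the distribution of $\Pi$ given $Y_j = y$, and $Q_{y,\alpha}$ its distribution given also $\alpha_j = \alpha$. Then $P_{10}$ and $P_{00}$ are the averages of $Q_{y,\alpha}$ and $Q_{y,\alpha'}$ over the same set of tables $y$. By convexity, the triangle inequality and Pinsker's inequality,
\[\mathbb{E}\,\|P_{10}-P_{00}\| \leq 2\,\mathbb{E}_{y,\alpha}\|Q_{y,\alpha}-Q_y\| \leq 2\sqrt{a'}\,.\]
For the second term, $P_{01}$ is the distribution of $\Pi$ given $X_j = (\alpha',v')$, and $P_{00}$ is its distribution given also $Y_j(\alpha) = v$. Given $X_j$, the other $M-1$ entries of $Y_j$ are independent, so their mutual informations with $\Pi$ sum to at most $b'$ on average. Pinsker's inequality now gives $\mathbb{E}\,\|P_{00}-P_{01}\| \leq \sqrt{b'/(M-1)}$. \qed
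\end{proof}

\section{Random grammars} \label{sec:grammars}

Our hard strings are generated by a random grammar, except that one occurrence of one short word is replaced by fresh random bits. A machine with short output writes little about a typical word, but it must write much about the fresh one, so it must somehow find that word. The difficulty is that the word also makes every substring containing it unique, and the machine could try to recognize any of those substrings by fingerprinting. We therefore introduce the change one level at a time, from the root of the parse tree down, and show that the machine notices none of these changes.

Fix an integer $L$ with $2 \leq L \leq n$, let $M = L^2$, and define $d$ by $L^{d+1} \leq n < L^{d+2}$. Take $\lfloor n/L^{d+1} \rfloor$ complete $L$-ary trees of height $d$, with their leaves at level 0. We will give each node a \emph{body}: a word in $B_0 = \{0,1\}^L$ for a leaf, and a tuple in $B_h = [M]^L$ for a node at level $h \geq 1$. The string $s$ is the concatenation of the leaves' bodies, padded with 0s to length $n$. A node at level $h$ thus spans $L^{h+1}$ positions, and the nodes at each level together span at least $n/2$.

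For $0 \leq i < d$ and $j \in [L]$, choose a table $T_{i,j} : [M] \to B_i$ uniformly and independently. Also choose a uniform leaf $u_0$, let $u_i$ be its ancestor at level $i$, and let $I_i$ be the interval $u_i$ spans. For $0 \leq h \leq d$, the distribution $\mathcal{D}_h$ assigns bodies from the top down as follows.
\begin{itemize}
\item The roots and the nodes $u_h, \ldots, u_d$ receive independent uniform bodies.
\item Any other node, if it is at level $i$ and is the $j$th child of a node with body $(\alpha_1, \ldots, \alpha_L)$, receives the body $T_{i,j}(\alpha_j)$.
\end{itemize}
Under $\mathcal{D}_d$ the string is independent of $u_0$. Our hard distribution is $\mathcal{D}_0$.

\begin{lemma} \label{lem:small}
Every string drawn from $\mathcal{D}_0$ has $g = \Oh{L^4 \log n}$.
\end{lemma}

\begin{proof}
We use one nonterminal for each of the $dL^3$ table entries, for each of the fewer than $L$ roots, and for each $u_i$. Each has a right-hand side of length $L$. The start rule and the padding add $\Oh{L + \log n}$ symbols. \qed
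\end{proof}

\begin{theorem} \label{thm:main}
There is a constant $c$ such that, if $0 < \epsilon < 1$, $m \geq \log n$ and
\[c\,16^p p^3 m \log^2 n\,/\,\epsilon^3 \leq L \leq n\,,\]
then with $m$ bits of memory and $p$ passes over any number of streams, we cannot store a string drawn from $\mathcal{D}_0$ in $\ell$ bits with probability more than $4^{p+1}\ell/n + \epsilon$.
\end{theorem}

\begin{proof}
It suffices to prove the bound for each fixed outcome of the coin tosses. Let $K = 4^p$ and $\Lambda = 8dK^2/\epsilon$, and choose $a = \Oh{K^2 p^3 m}$ so that any interval has at most $2^a - 1$ possible signatures. For $0 \leq h \leq d$, let $E_h$ be the event that
\begin{enumerate}
\item[(i)] $|N(I_i)| \leq \Lambda |I_i|$ for $1 \leq i \leq h$; and
\item[(ii)] the whole output has more than $\ell$ bits, or at most $L/2$ bits are output during $F(I_0)$.
\end{enumerate}
We write $\Pr_h$ for probability under $\mathcal{D}_h$.

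We first consider $\mathcal{D}_d$. Given $s$, each $u_i$ is uniform among at least $n/(2|I_i|)$ nodes that span disjoint intervals. By Lemma~\ref{lem:overlap}, the expectation of $|N(I_i)|$ is at most $2K^2|I_i|$. Similarly, if the whole output has at most $\ell$ bits, then the expected number output during $F(I_0)$ is at most $2K\ell L/n$. By Markov's inequality,
\begin{equation} \label{eq:start}
\Pr\nolimits_d[E_d] \geq 1 - \epsilon/4 - 4K\ell/n\,.
\end{equation}

We next show that, for $1 \leq h \leq d$,
\begin{equation} \label{eq:step}
\Pr\nolimits_{h-1}[E_h] \geq \Pr\nolimits_h[E_h] - \epsilon/(4d)\,.
\end{equation}
Fix the node $u_h$, the position of $u_0$ relative to $u_{h-1}$, all the tables except those of level $h-1$, and the bodies of the roots and of $u_{h+1}, \ldots, u_d$, leaving out the body of $u_h$ if it is a root. These choices have the same distribution under $\mathcal{D}_h$ and $\mathcal{D}_{h-1}$. They determine the body of every node at level $h$ other than $u_h$.

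Let $Y_j = T_{h-1,j}$, and let $J$ be the rank of $u_{h-1}$ among the children of $u_h$. Alice's $j$th entry consists of the $j$th component of $u_h$'s body and the body of $u_h$'s $j$th child. Her input determines $s$ inside $I_h$, and Bob's input $Y$ determines $s$ outside $I_h$. Moreover, her input, his input and $J$ are distributed as $(X,Y,J)$ under $\mathcal{D}_h$ and as $(X^*,Y,J)$ under $\mathcal{D}_{h-1}$, with $B = B_{h-1}$.

Let $\Pi(x,y)$ be the view of $I_h$ if $|N(I_h)| \leq \Lambda|I_h|$, and $\bot$ otherwise. The signature determines which case applies. By Lemma~\ref{lem:view}(b), the preimage of each value other than $\bot$ is a rectangle. By Lemma~\ref{lem:view}(a), $E_h$ is a predicate of $\Pi$, Alice's input and $J$, and it is false when $\Pi = \bot$.

For fixed $y$ the signature determines the view, so $\Pi$ takes at most $2^a$ values. In general, the view is determined by the signature and the bodies of the nodes at level $h-1$ that meet $N(I_h)$. When $\Pi \neq \bot$ there are at most $\Lambda L + 2K^2$ such nodes, because $N(I_h)$ is a union of at most $K^2$ intervals. Each has at most $L^{2L}$ possible bodies, so we can take
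\[b = a + (\Lambda L + 2K^2) \cdot 2L \log L = \Oh{\Lambda L^2 \log L}\,.\]
Since $d \log L \leq \log n \leq m$, our assumption on $L$ gives
\[\frac{a}{L} = \Oh{\frac{\epsilon^2}{c \log^2 n}} \quad\mbox{and}\quad \frac{b}{L(M-1)} = \Oh{\frac{K^2 \log n}{\epsilon L}} = \Oh{\frac{\epsilon^2}{c \log^2 n}}\,.\]
As $d \leq \log n$, Lemma~\ref{lem:change} implies~(\ref{eq:step}) when $c$ is large enough. Because $E_h$ implies $E_{h-1}$, we can combine~(\ref{eq:start}) and~(\ref{eq:step}) to obtain
\[\Pr\nolimits_0[E_0] \geq 1 - \epsilon/2 - 4K\ell/n\,.\]

Finally, consider $\mathcal{D}_0$ and fix everything but the body $w$ of $u_0$, which is uniform in $\{0,1\}^L$. Call $w$ \emph{good} if $E_0$ holds and the machine stores $s$ in $\ell$ bits. For a good $w$, at most $L/2$ bits are output during $F(I_0)$. If two words give $I_0$ the same signature, then they give it the same view, since the two strings agree outside $I_0$. By Lemma~\ref{lem:view}(b), the two runs then agree outside $F(I_0)$. The signature also determines how many bits are output in each segment. So if the runs output the same bits during $F(I_0)$, then their whole outputs are equal, and at most one is decoded correctly. Hence there are at most $2^{a+L/2}$ good words. The machine therefore stores $s$ in $\ell$ bits with probability at most $4K\ell/n + \epsilon/2 + 2^{a-L/2}$, and the last term is at most $\epsilon/2$ when $c$ is large enough. \qed
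\end{proof}

Taking $\epsilon$ constant and $L$ as small as Theorem~\ref{thm:main} allows, we see that an algorithm with any constant probability of success needs $\Omega(n/4^p)$ bits for some string with $g \leq 2^{\mathcal{O}(p)} m^4 \log^9 n$. (If that value of $L$ exceeds $n$, then every string meets this bound on $g$ and the claim follows by counting.) The next two corollaries express this in terms of $n$ and in terms of $g$.

\begin{corollary} \label{cor:approx}
With $n^{o(1)}$ bits of memory and $o(\log n)$ passes, we cannot build, with constant probability for every binary string, a grammar of size $g^{\mathcal{O}(1)} n^{1-\delta}$, for any constant $\delta > 0$.
\end{corollary}

\begin{proof}
We can apply Theorem~\ref{thm:main} with $\epsilon = 1/\log n$ and $L = n^{o(1)}$. By Lemma~\ref{lem:small}, such a grammar would store $s$ in $\ell = n^{1-\delta+o(1)}$ bits, but $4^{p+1}\ell/n = o(1)$. \qed
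\end{proof}

\begin{corollary} \label{cor:threshold}
Let $\delta > 0$ be a constant and suppose $m \geq \log n$, $m^4 \log^9 n \leq G^{1-\delta}$ and $G \leq n$. With $m$ bits of memory and at most $(\delta/20) \log G$ passes, there is a binary string with $g \leq G$ that we store in $n/G^\delta$ bits with probability only $o(1)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:small} we can ensure $g \leq G$ with $L = \Theta((G/\log n)^{1/4}) = \Omega(G^{\delta/4} m \log^2 n)$. Since $16^p \leq G^{\delta/5}$, Theorem~\ref{thm:main} applies with $\epsilon = 1/\log G$ for large $n$. It bounds the average probability of success by $4G^{\delta/10-\delta} + \epsilon = o(1)$. \qed
\end{proof}

The exponential dependence on $p$ comes only from Lemma~\ref{lem:overlap}. With one stream it disappears, and we obtain a version of Theorem~\ref{thm:gagie} for algorithms that may err.

\begin{corollary} \label{cor:one}
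With one stream and polylogarithmic memory and passes, there is a binary string with $g = \log^{\mathcal{O}(1)} n$ that we cannot store in $n/32$ bits with probability more than $1/4$, for all large $n$.
\end{corollary}

\begin{proof}
With one stream, the steps that cross cells of $I$ are consecutive in each phase, and both $F(I)$ and $V(I)$ consist of exactly those steps. Thus Lemma~\ref{lem:overlap} holds with $K = p+1$, and the proof of Theorem~\ref{thm:main} works with $\epsilon = 1/8$ and polylogarithmic $L$. Moreover, disjoint intervals have disjoint sets $F(I)$, so we can replace $4K\ell/n$ by $4\ell/n$ in~(\ref{eq:start}). \qed
\end{proof}

\section{Recompression} \label{sec:recompression}

By Corollary~\ref{cor:approx}, the number of passes in the following theorem is optimal as a function of $n$.

\begin{theorem}[Gagie and Gawrychowski, 2010] \label{thm:GG10}
A deterministic algorithm with $\Oh{1}$ streams, $\Oh{1}$ bits of memory and $\Oh{\log n}$ passes can approximate the smallest grammar within a factor of $\Oh{\min(g \log g, \sqrt{n/\log n})}$.
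\end{theorem}

\noindent They also sketched an improvement of the factor to $\Oh{\min(g, 4^{\sqrt{\log n}})}$. In this section we use randomization and slightly more memory to match Corollary~\ref{cor:threshold} as well. We build essentially the grammar of Je\.z's recompression algorithm~\cite{Jez15}, including his representation of runs. Randomized parsing of this kind goes back to Mehlhorn, Sundar and Uhrig~\cite{MSU97}, and both pipelining the rounds~\cite{GGJN22} and driving them by hashing~\cite{Dia24} have been used before. Our observation is that no dictionary is needed during the parsing, because the repeated productions can be removed afterward in $\Oh{\log g}$ passes. We assume each character fits in $\Oh{\log n}$ bits.

Let $s_0 = s$ and $R = 2\lceil \log_{4/3} n^3 \rceil$. In round $i$, for $1 \leq i \leq R$, we divide $s_{i-1}$ into blocks. If $i$ is odd, the blocks are the maximal runs of equal symbols. If $i$ is even, a fresh pairwise independent hash function labels each symbol left or right; each left symbol followed by a right one forms a block, and every other symbol is a block by itself. Either way, whether two neighbouring symbols share a block depends only on those two symbols. We obtain $s_i$ by replacing each block of length at least 2 by a \emph{name}. This consists of $i$ and a fresh pairwise independent hash, of $5\lceil \log n \rceil$ bits, of the block's description: two symbols, or a symbol and an exponent. We call the round, description and name together a \emph{record}.

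Two different blocks receive the same name with probability at most $R/n^3$. Until that happens, neighbouring symbols are distinct after each odd round, so the next round joins each neighbouring pair with probability $1/4$. Thus every two rounds reduce the expectation of $|s_i|-1$ by a quarter or more. With probability $1 - \Oh{1/n^2}$, therefore, no names collide and $|s_R| = 1$; we then say the parsing \emph{succeeds}.

Each distinct record of an even round gives a production of size 2. For an odd round and a symbol $x$, suppose the recorded runs of $x$ have exponents $e_1 < \cdots < e_k$, and let $e_0 = 1$. We create nonterminals for $x^2, x^4, \ldots$, up to the largest difference $e_j - e_{j-1}$. We derive $x^{e_j}$ from $x^{e_{j-1}}$ followed by the powers in the binary representation of $e_j - e_{j-1}$. The total size of these productions is at most proportional to
\begin{equation} \label{eq:runs}
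\sum_{j=1}^k \left(1 + \log(e_j - e_{j-1})\right)\,.
\end{equation}
Je\.z proved the following bound for his deterministic choice of labels. We include a proof that applies to any labels.

\begin{lemma} \label{lem:size}
If the parsing succeeds, then there are $\Oh{g \log n}$ distinct records and the grammar has size $\Oh{g \log n}$.
\end{lemma}

\begin{proof}
The LZ77 parse without self-references divides $s$ into at most $g$ phrases, each of which is a single character or has a \emph{source}, an occurrence entirely to its left~\cite{CLL+05,Ryt03}. Consider the tree whose nodes in round $i$ are the positions of $s_i$, with each node's children being the block it came from. A node is \emph{branching} if it has at least two children.

Let $P$ be a phrase or a source. Its \emph{core} in round 0 consists of all its positions. Its core in round $i$ consists of the nodes all of whose children are in the previous core and are neither first nor last there. Each core is contiguous. Because block boundaries depend only on neighbouring symbols, a phrase and its source have identical cores in every round. The nodes that span only positions of $P$ but are not in its core form its \emph{fringe}, and the nodes that span positions both inside and outside $P$ \emph{cross} it. Let $f(v)$ be the number of fringe children of a fringe node $v$. For $P$, we give a branching node $v$ weight $\log(\mbox{number of children})$ if it crosses $P$, and weight $1 + f(v)$ if it is in the fringe.

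These weights sum to $\Oh{\log n}$. The crossing nodes lie on two root-to-leaf paths. Along each path the pairs contribute at most $R$. The runs contribute at most $\log n$, because a run with exponent $e$ spans $e$ times as many positions as each of its children. As for the fringe, it is empty in round 0 and each node has at most one parent, so $\sum_v (f(v)-1) \leq 0$. In each round at most two fringe nodes have a core child, so at most $2R$ terms of this sum are $-1$, and the positive terms total at most $2R$. Every branching fringe node has a core child or has $f(v) \geq 2$. There are thus at most $4R$ of them, with total weight $\Oh{R}$.

The leftmost node with a given record cannot be in the core of a phrase. It therefore has weight at least 1 for some phrase, and there are $\Oh{g \log n}$ distinct records.

It remains to bound~(\ref{eq:runs}). If joining exponents $e$ and $e'$ costs $1 + \log|e-e'|$, then~(\ref{eq:runs}) is the cost of a minimum spanning tree on $\{e_0, \ldots, e_k\}$, because cost increases with distance along a line. We obtain some spanning tree by joining each exponent $e > 1$ either to 1 or to an exponent that first occurs further left. Let $v$ be the leftmost node for $x^e$ in the round. If $v$ crosses a phrase, or is in a phrase's fringe and has no core child, we join $e$ to 1 at a cost at most proportional to $v$'s weight.

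Otherwise, $v$ is in the fringe of a phrase $P$ and has $r \geq 1$ core children, so $e = r + f(v)$. Their counterparts in the source $P'$ are exactly the core children of a node $v'$ that is not in the core of $P'$. This node is a run $x^{e'}$ with $e' \geq r$. If $e' = 1$ or $v'$ crosses $P'$, we join $e$ to 1, noting that $\log e \leq \log e' + f(v)$. If not, $v'$ is a branching fringe node of $P'$ and lies to the left of $v$. We then join $e$ to $e'$, noting that $0 < |e-e'| \leq f(v) + f(v')$. In each case the cost is at most proportional to the weight of $v$ for $P$ plus that of $v'$, if any, for $P'$. For a fixed $P$, different nodes $v$ give different nodes $v'$, so the total cost is $\Oh{g \log n}$. \qed
\end{proof}

\begin{theorem} \label{thm:upper}
With two streams and $\Oh{\log^2 n}$ bits of memory, we can build a grammar of size $\Oh{g \log n}$ for $s$ using $\Oh{\log g}$ passes, with probability $1 - \Oh{1/g}$ and without knowing $g$.
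\end{theorem}

\begin{proof}
After finding $n$, we perform all $R$ rounds in one pass. Each round keeps its hash functions and the description of its unfinished block, which take $\Oh{\log n}$ bits. When it finishes a block it hands a symbol to the next round and, if the block has length at least 2, writes a record on the second stream. We write fewer than $n$ records. If the parsing succeeds, only $D = \Oh{g \log n} = \Oh{g^2}$ of them are distinct.

To remove repetitions, we choose another pairwise independent hash function, from records to $5\lceil \log n \rceil$ bits. For $k = 1, 2, \ldots$, we stably partition the records by the $k$th bit of their hashes, copying first those with a 0 and then those with a 1 to the other stream. Afterward, records whose hashes share their first $k$ bits are contiguous. We check whether each such group consists of equal records and, if so, keep one record per group and stop. (We give up if we run out of bits.) Each value of $k$ takes $\Oh{1}$ passes, and we fail to stop by the $k$th with probability at most $D^2/2^k$. With probability at least $1 - 1/g$, therefore, we stop after $\Oh{\log g}$ passes.

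Chen and Yap~\cite[Lemma~7]{CY91} showed that a list of total length $N$ can be sorted with two tapes and $\Oh{\log N}$ reversals. We can thus sort the remaining records by round and description in $\Oh{\log(D \log n)} = \Oh{\log g}$ passes. One more pass writes the productions, and Lemma~\ref{lem:size} bounds their size. \qed
\end{proof}

\begin{corollary} \label{cor:tight}
Let $\delta > 0$ be a constant. Suppose $m$ is at least a sufficiently large constant times $\log^2 n$, $m^4 \log^9 n \leq G^{1-\delta}$ and $G \leq n^{1-\delta}$. With $m$ bits of memory and two or more streams, $\Theta(\log G)$ passes are necessary and sufficient to build a grammar of size $\Oh{G \log n}$, with probability at least $2/3$, for every binary string with $g \leq G$.
\end{corollary}

\begin{proof}
For sufficiency, we stop the algorithm of Theorem~\ref{thm:upper} after $\Oh{\log G}$ passes. For necessity, such a grammar fits in $\Oh{G \log^2 n} = o(n/G^\delta)$ bits, so Corollary~\ref{cor:threshold} applies. \qed
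\end{proof}

When $m = \Theta(\log^2 n)$, the condition relating $m$ and $G$ holds for all $G \geq \log^{18} n$, $\delta \leq 1/20$ and large $n$. We have not tried to optimize these exponents, and our results leave two gaps. Our lower bound says nothing when the memory exceeds $G^{1/4}$, although we know how to finish in $\Oh{1}$ passes only when it can hold all the distinct records. Also, our algorithm is randomized, whereas the one in Theorem~\ref{thm:GG10} is not.

\begin{open}
Are $\Omega(\log G)$ passes still necessary with $G^{1-\delta}$ bits of memory? Can a uniform deterministic algorithm with polylogarithmic memory build a grammar of size $g^{\mathcal{O}(1)}$ in $\Oh{\log g}$ passes?
\end{open}

\end{document}
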